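\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\hx}{\hat x}
\newcommand{\hth}{\hat\theta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{\bf A short proof of stable phase retrieval with a reference point scatterer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distant point scatterer of known strength makes the phase of a far field pattern visible in its modulus. Ji, Liu and Zhang stated a Lipschitz stability estimate for phase retrieval from three such strengths. We derive the estimate from superposition and one weighted sum of the squared data, with no boundary integral equations or intersections of circles. The same sum covers collinear strengths, which their statement allows but their argument does not treat; in fact, one nonzero strength suffices. Our Lipschitz constant contains a factor $1+|u_D^\infty|$ missing from the original statement. We show that without such a factor the estimate is false for every retrieval method.

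\vspace{.1in}\noindent
{\bf Keywords:} phaseless data; phase retrieval; stability; far field pattern.

\vspace{.1in}\noindent
{\bf AMS subject classifications:} 35P25, 35R30, 78A46
\end{abstract}

\section{Introduction}

Inverse scattering seeks to identify an object from the waves that it scatters. Most reconstruction methods require complex valued data, whereas many detectors record only intensities. A stable way of restoring the phase therefore makes these methods available for phaseless measurements. This paper gives a short proof of the stability of one such procedure, the reference point technique of Ji, Liu and Zhang \cite{JLZ}.

We first fix the scattering model. Let $k>0$, and let $D\subset\R^n$, $n=2,3$, be a bounded Lipschitz open set with connected exterior. A plane wave $u^i(x,\hth)=e^{ikx\cdot\hth}$, $\hth\in\Sp$, produces a total field $u=u^i+u^s$, where $u^s$ satisfies the Sommerfeld radiation condition. For a medium,
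\begin{equation}\label{medium}
\Delta u+k^2(1+q)u=0\quad\mbox{in }\R^n,
\end{equation}
where $q\in L^\infty(\R^n)$ vanishes outside $D$ and $\Im q\ge0$. For an obstacle,
\begin{equation}\label{obstacle}
\Delta u+k^2u=0\quad\mbox{in }\R^n\setminus\ov D,\qquad \mathcal Bu=0\quad\mbox{on }\pa D,
\end{equation}
where $\mathcal Bu$ is $u$, $\pa_\nu u$ or $\pa_\nu u+\lambda u$, with $\lambda\in L^\infty(\pa D)$ and $\Im\lambda\ge0$. The radiating fundamental solution $\Phi(x,z)$ is $\frac i4H_0^{(1)}(k|x-z|)$ for $n=2$ and $e^{ik|x-z|}/(4\pi|x-z|)$ for $n=3$. We normalize far field patterns so that $\Phi(\cdot,z)$ has the pattern $e^{-ik\hx\cdot z}$, and write $u_D^\infty(\hx,\hth)$ for the pattern of $u^s$.

Shifting the scatterer by $h\in\R^n$ gives \cite{KR}
\begin{equation}\label{translation}
u^\infty_{D+h}(\hx,\hth)=e^{ikh\cdot(\hth-\hx)}u^\infty_D(\hx,\hth),
\end{equation}
so $|u_D^\infty|$ says nothing about its position. Remedies include superposed incident waves \cite{ZZ} and reference balls \cite{ZG}. In \cite{JLZ}, a point scatterer of strength $\tau\in\C$ is placed at a known point $z_0$, at distance $\rho$ from $D$. This leads to the following problem.

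\medskip
{\bf (IP):\quad\em Recover $u_D^\infty$ from $|u^\infty_{D\cup\{z_0\}}|$, measured with error at most $\eps$ for three strengths $\tau_1,\tau_2,\tau_3$.}
\medskip

The main result of \cite{JLZ} (Theorem 2.4; we use the numbering of the arXiv version) states that, for strengths with different principal arguments, the retrieved pattern satisfies
\begin{equation}\label{original}
|u_D^{\infty,\eps}-u_D^\infty|\le c_3\eps+O\big(\rho^{\frac{1-n}2}\big).
\end{equation}
The argument there bounds the interaction between $D$ and $z_0$ by a boundary integral equation, written out for sound-soft obstacles. It then intersects two circles by means of an auxiliary point and two rotations, selects one intersection with a third circle, and follows the error through this construction. The same geometry was later used for source problems \cite{JLZsource} and elastic waves \cite{JL}.

There is also an algebraic tradition. Cancelling the unknown quadratic term among several intensities is the basis of trilateration and of phase shifting interferometry \cite{Bruning}. Novikov \cite{N16} used it with background potentials at high energies. Closest to the present work are the reference source methods of Zhang, Guo, Li and Liu \cite{ZGLL} and of Zhang, Guo, Sun and Wang \cite{ZGSW}, who obtain a real $2\times2$ system, bound its determinant and perturb Cramer's rule. Phase shifts can also be produced by moving the observation point, as in off-axis holography \cite{LBU,Tahara} and in the two-point formulas of Novikov \cite{N15} and of Novikov and Sivkin \cite{NS}.

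We write this classical cancellation as one complex identity, which is affine in the intensities. The stability estimate is then the triangle inequality. The interaction is bounded by superposition, for all four types of scatterer at once. For non-collinear strengths, the only case treated by the argument in \cite{JLZ}, these two steps are the whole proof. For collinear strengths we borrow the holographic idea and apply the same identity to intensities interpolated along three chords of the unit sphere. The interpolation, for which we know no earlier source, gives the required rate with no exceptional directions.

Our theorem keeps the hypotheses and both rates of \eqref{original}, but it makes two corrections. First, $u_D^{\infty,\eps}$ is computed by a weighted sum, because the circle construction is not Lipschitz stable. Second, $c_3$ is said in \cite{JLZ} to depend only on the strengths. We do not prove this claim, since it is false for every retrieval method. We obtain $c_3=c\,(1+|u_D^\infty|)$, with an explicit $c$ depending only on the strengths.

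Section \ref{Pre} contains the interaction estimate. The retrieval formulas and the main theorem are in Section \ref{Retrieval}. The examples in Section \ref{Examples}, which are not used in the proof, show that the corrections are necessary.

\section{Preliminaries}\label{Pre}

Throughout, $\rho:=\operatorname{dist}(z_0,D)\ge1$ and $T:=\max_j|\tau_j|$. Constants denoted by $C$ or implied by $O(\cdot)$, and the meaning of ``large $\rho$'', may depend on the scatterer, $k$ and the strengths. They never depend on $z_0$, $\eps$, $\hx$ or $\hth$.

\subsection{Scattering of general incident fields}

We use only the well-posedness of the direct problem and Green's formula for the far field pattern \cite{CC,CK,McLean}, in the following form. Fix an open ball $B\supset\ov D$, and let $v$ solve the Helmholtz equation near $\ov D$. Then $v$ produces a unique radiating scattered field $v^s$. It has boundary data $\mathcal Bv^s=-\mathcal Bv$ in the case \eqref{obstacle}, and source term $-k^2qv$ in the case \eqref{medium}. The map $v\mapsto v^s$ is linear, and
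\begin{equation}\label{wellposed}
\max_{\pa B}\big(|v^s|+|\nabla v^s|\big)\le C\max_{\ov D}\big(|v|+|\nabla v|\big).
\end{equation}
The far field pattern of $v^s$ is
\begin{equation}\label{Green}
v^\infty(y)=\int_{\pa B}\Big\{v^s(\xi)\frac{\pa e^{-iky\cdot\xi}}{\pa\nu(\xi)}-\frac{\pa v^s}{\pa\nu}(\xi)\,e^{-iky\cdot\xi}\Big\}ds(\xi),\qquad y\in\Sp.
\end{equation}
For a fixed incident direction $\hth$ we abbreviate
\[
a(y):=u_D^\infty(y,\hth),\qquad b(y):=e^{ikz_0\cdot(\hth-y)}.
\]
Formula \eqref{Green} extends $a$ smoothly to all $y\in\R^n$. By \eqref{wellposed}, $a$ and its first two derivatives are bounded on $|y|\le1$, uniformly in $\hth$.

\subsection{The scattering system with a reference point}

We use the model of \cite[(2.2), (2.8)]{JLZ}. The point scatterer emits the wave $v=\tau u^i(z_0,\hth)\Phi(\cdot,z_0)$, whose far field pattern is $\tau b$, and $D$ scatters $u^i+v$. The next lemma is Theorem 2.1 of \cite{JLZ}. As there, it comes from the decay of $\Phi$.

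\begin{lemma}\label{interaction}
For $|\tau|\le T$ and $\hx,\hth\in\Sp$,
\[
u^\infty_{D\cup\{z_0\}}(\hx,\hth,\tau)=a(\hx)+\tau b(\hx)+O\big(\rho^{\frac{1-n}2}\big).
\]
\end{lemma}

\begin{proof}
By linearity, the scattered field of the system is $u^s+v+v^s$, with far field pattern $a+\tau b+v^\infty$. On $\ov D$, both $\Phi(\cdot,z_0)$ and its gradient are $O(\rho^{(1-n)/2})$. By \eqref{wellposed} and \eqref{Green}, so is $v^\infty$.
\end{proof}

\section{Phase retrieval}\label{Retrieval}

The measurements are real functions $m_j$ satisfying, with a known $\eps\ge0$,
\begin{equation}\label{noise}
\Big|m_j(\hx,\hth)-\big|u^\infty_{D\cup\{z_0\}}(\hx,\hth,\tau_j)\big|\Big|\le\eps,\qquad \hx,\hth\in\Sp,\quad j=1,2,3.
\end{equation}
Each incident direction is treated separately, so we write $m_j(\hx)$.

\subsection{Two explicit schemes}

\begin{lemma}\label{identity}
Let $\sigma_1,\sigma_2,\sigma_3\in\C$ be the vertices of a triangle with inradius $r>0$. With indices taken modulo $3$, put
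\[
\gamma_j:=\frac{\sigma_{j+1}-\sigma_{j+2}}{\sum_{l}(\sigma_{l+1}-\sigma_{l+2})\ov{\sigma_l}}.
\]
Then $\sum_j|\gamma_j|=1/(2r)$, and
\begin{equation}\label{key}
w=\sum_{j=1}^3\gamma_j\big(|w+\sigma_j|^2-|\sigma_j|^2\big)\qquad\mbox{for all }w\in\C.
\end{equation}
\end{lemma}

\begin{proof}
The denominator is $2i\,\Im\sum_l\ov{\sigma_l}\sigma_{l+1}$. Its modulus is four times the area of the triangle, that is, $2r$ times the perimeter. This proves the first claim. For the second, note that $\sum\gamma_j=\sum\gamma_j\sigma_j=0$ and $\sum\gamma_j\ov{\sigma_j}=1$, while the bracket in \eqref{key} equals $|w|^2+\ov w\sigma_j+w\ov{\sigma_j}$.
\end{proof}

\noindent{\bf Phase Retrieval Scheme One (non-collinear strengths).}
{\em Take the weights $\gamma_j$ belonging to $\sigma_j:=\tau_jb(\hx)$, and set
\begin{equation}\label{one}
u_D^{\infty,\eps}(\hx,\hth):=\sum_{j=1}^3\gamma_j\big(m_j(\hx)^2-|\tau_j|^2\big).
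\end{equation}}

If the strengths are collinear, we keep just one of them, $\tau=\tau_l\ne0$, and let the oscillation of $b$ supply the triangle. We assume here that $k|z_0|>2\pi$, which holds for large $\rho$.

\medskip
\noindent{\bf Phase Retrieval Scheme Two (one nonzero strength).}
{\em
\begin{enumerate}[(1)]
\item Choose $d=\pm z_0/|z_0|$ with $d\cdot\hx\le0$, and put
\[
p_j:=\hx+s_j(d-\hx),\qquad s_j:=\frac{2\pi j}{3k|z_0|(1-d\cdot\hx)}\in(0,1),\qquad j=1,2,3.
\]
\item Through $p_j$, which lies in the open unit ball, draw any chord perpendicular to $z_0$. Let $y_j^\pm\in\Sp$ be its endpoints, and write $p_j$ as a convex combination $\mu_j^+y_j^++\mu_j^-y_j^-$.
\item With $\sigma_j:=\tau b(p_j)$, set
\begin{equation}\label{two}
u_D^{\infty,\eps}(\hx,\hth):=\sum_{j=1}^3\frac{I_j}{3\ov{\sigma_j}},\qquad I_j:=\sum_\pm\mu_j^\pm\,m_l(y_j^\pm)^2.
\end{equation}
\end{enumerate}}

Both formulas are used for $\eps\le1$. If $\eps>1$, either scheme returns $u_D^{\infty,\eps}:=0$.

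\subsection{Stability of the schemes}

\begin{theorem}\label{main}
Let $\tau_1,\tau_2,\tau_3\in\C$ have different principal arguments or, more generally, be not all zero. From data satisfying \eqref{noise}, compute $u_D^{\infty,\eps}$ by Scheme One if the strengths are not collinear, and by Scheme Two otherwise. Then, for large $\rho$, all $\eps\ge0$ and all $\hx,\hth\in\Sp$,
\begin{equation}\label{estimate}
\big|u_D^{\infty,\eps}(\hx,\hth)-u_D^\infty(\hx,\hth)\big|\le c\,\big(1+|u_D^\infty(\hx,\hth)|\big)\,\eps+O\big(\rho^{\frac{1-n}2}\big).
\end{equation}
For Scheme One, $c=(1+T)/r$, where $r$ is the inradius of the triangle $\tau_1\tau_2\tau_3$. For Scheme Two, $c=2(2+T)/|\tau|$.
\end{theorem}

\begin{proof}
Since $c\ge1$, the case $\eps>1$ is trivial. Let $\eps\le1$. By Lemma \ref{interaction}, $m_j$ differs from $|a+\tau_jb|$ by at most $\eta:=\eps+C\rho^{(1-n)/2}$, and $\eta\le2$ for large $\rho$. Hence
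\begin{equation}\label{square}
\big|m_j^2-|a+\tau_jb|^2\big|\le\eta\big(2|a+\tau_jb|+\eta\big)\le2\big(1+T+|a|\big)\eta\qquad\mbox{on }\Sp.
\end{equation}

{\em Scheme One.} As $|b|=1$, the triangle $\sigma_1\sigma_2\sigma_3$ has inradius $r$. Subtract \eqref{key}, with $w=a(\hx)$, from \eqref{one}. By \eqref{square}, the difference has modulus at most $(1+T+|a(\hx)|)\eta/r$. This proves \eqref{estimate}.

{\em Scheme Two.} Since $kz_0\cdot(p_j-\hx)=\pm2\pi j/3$, the $\sigma_j$ form an equilateral triangle centered at $0$. Thus $\gamma_j=1/(3\ov{\sigma_j})$, and \eqref{key} becomes
\begin{equation}\label{equilateral}
a(\hx)=\sum_{j=1}^3\frac{f_j(\hx)}{3\ov{\sigma_j}},\qquad f_j(y):=|a(y)+\sigma_j|^2.
\end{equation}
Because $\hx$ and $y_j^\pm$ are unit vectors,
\[
\sum_\pm\mu_j^\pm(y_j^\pm-\hx)=p_j-\hx=O(\rho^{-1}),\qquad
\sum_\pm\mu_j^\pm|y_j^\pm-\hx|^2=2\hx\cdot(\hx-p_j)=O(\rho^{-1}).
\]
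The first two derivatives of $a$ and $f_j$ are $O(1)$ on the unit ball. Taylor's formula and the Cauchy--Schwarz inequality therefore give, for large $\rho$,
\[
\sum_\pm\mu_j^\pm f_j(y_j^\pm)=f_j(\hx)+O(\rho^{-1}),\qquad
\sum_\pm\mu_j^\pm|a(y_j^\pm)|\le|a(\hx)|+1.
\]
The $j$th chord is perpendicular to $z_0$, so $\tau b=\sigma_j$ and $|a+\tau b|^2=f_j$ along it. Averaging \eqref{square} over its endpoints, we obtain
\[
|I_j-f_j(\hx)|\le2\big(2+T+|a(\hx)|\big)\eta+O(\rho^{-1}).
\]
Now subtract \eqref{equilateral} from \eqref{two}. Since $|\sigma_j|=|\tau|$, and $\rho^{-1}\le\rho^{(1-n)/2}$ for $n=2,3$, we arrive at \eqref{estimate}.
\end{proof}

In particular, \eqref{original} holds with $c_3=c\,(1+\|u_D^\infty\|_\infty)$. If $\|u_D^\infty\|_\infty\le T$, one may take $c_3=c\,(1+T)$, which depends on the strengths alone.

\subsection{Stability estimate for two scatterers}

Theorem 2.5 of \cite{JLZ}, which links phaseless data to the known logarithmic stability estimates for phased data, follows with the same correction of the constant.

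\begin{theorem}\label{pair}
Let the strengths and $c$ be as in Theorem \ref{main}, and let $\rho=\operatorname{dist}(z_0,D_1\cup D_2)$ be large. Suppose that $|u^\infty_{D_1\cup\{z_0\}}|$ and $|u^\infty_{D_2\cup\{z_0\}}|$ differ by at most $\eps$ for all directions and all three strengths. Then
\[
|u^\infty_{D_1}-u^\infty_{D_2}|\le c\,\big(2+|u^\infty_{D_1}|+|u^\infty_{D_2}|\big)\eps+O\big(\rho^{\frac{1-n}2}\big)\qquad\mbox{on }\Sp\times\Sp.
\]
\end{theorem}

\begin{proof}
The exact data of $D_1$ satisfy \eqref{noise} for both scatterers. Apply Theorem \ref{main} to each of them with these data, and add the two estimates.
\end{proof}

\section{Examples and discussions}\label{Examples}

Three examples explain where Theorem \ref{main} and its proof must differ from those in \cite{JLZ}.

\medskip
\noindent{\bf Example Collinear.} The strengths $1-i$, $1$, $1+i$ have different principal arguments and lie on a line. For these strengths, $w$ and $-2-\ov w$ give the same three moduli $|w+\tau_j|$. Thus three distances do not determine $w$, which is why Scheme Two uses neighboring directions.

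\medskip
\noindent{\bf Example TwoCircles.} Take the strengths $-1,1,i$ and the medium $q=0$, so that $u_D^\infty=0$ and there is no interaction. The data $m_1=m_2=1+\eps$, $m_3=1$ satisfy \eqref{noise}. Both intersection points of the first two circles have modulus $\sqrt{2\eps+\eps^2}$, whatever the value of $\rho$. No scheme that returns one of these points can satisfy \eqref{original}. For the same strengths, \eqref{one} reads
\[
u_D^{\infty,\eps}=\frac b4\Big[m_2^2-m_1^2+i\big(2m_3^2-m_1^2-m_2^2\big)\Big],
\]
and its error on these data is $\eps+\eps^2/2$.

\medskip
\noindent{\bf Example Translation.} A small shift of a strong scatterer changes its far field pattern much more than it changes the data. This gives a lower bound for $c_3$.

\begin{proposition}\label{lower}
Fix a scatterer $D$, a direction $\hth_0$, and strengths with $T>0$. Suppose that some rule computes an approximation of $u^\infty(-\hth_0,\hth_0)$ from $\eps$, $z_0$ and any data satisfying \eqref{noise}. Suppose also that, for each translate of $D$ and each fixed $\eps\in(0,1]$, its error is at most $c_3\eps+o(1)$ as $|z_0|\to\infty$. Then
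\[
c_3\ge\frac{|u_D^\infty(-\hth_0,\hth_0)|}{3T}.
\]
\end{proposition}

\begin{proof}
For small $t>0$, put $h=t\hth_0$ and $\eps=3kTt$. By \eqref{translation}, the far field pattern of $D+h$ is $\zeta a$, where $|\zeta|=1$ and $|\zeta-1|\le2kt$. For all directions,
\[
\big||\zeta a+\tau_jb|-|a+\tau_jb|\big|=\big||a+\ov\zeta\tau_jb|-|a+\tau_jb|\big|\le2kTt<\eps.
\]
By Lemma \ref{interaction}, the exact data of $D$ satisfy \eqref{noise} for both $D$ and $D+h$ once $|z_0|$ is large. The number that the rule returns on these data must approximate both patterns. Letting $|z_0|\to\infty$, we find
\[
|e^{2ikt}-1|\,|u_D^\infty(-\hth_0,\hth_0)|\le2c_3\eps=6c_3kTt.
\]
Divide by $t$ and let $t\to0$.
\end{proof}

For a sound-soft ball of radius $R$ and fixed $k$, the quantity $R^{(1-n)/2}|u_D^\infty(-\hth_0,\hth_0)|$ tends to a positive limit as $R\to\infty$. This is the classical geometrical optics limit; see \cite{Majda} and \cite[Chapters 2 and 10]{BSU}. Consequently, no retrieval method satisfies \eqref{original} with $c_3$ depending only on the strengths, and the factor $1+|u_D^\infty|$ in \eqref{estimate} cannot be replaced by one of sublinear growth.

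\end{document}
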